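# Epigraph hull properties without lower semicontinuity and the additivity of Lebesgue measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** For lower semicontinuous convex functions, the convex and conical epigraph hull properties amount to the weak\*-closedness of a hull of epigraphs of conjugates. We ask how many functions are needed to destroy the first criterion when they may fail to be lower semicontinuous but their supremum is a prescribed proper lower semicontinuous convex function $G$ on a Banach space $X$. We determine this number from the facial structure of $\operatorname{dom}G$. It is $2$ if $\operatorname{dom}G$ does not affinely span $X$. If $\operatorname{dom}G$ affinely spans $X$ and has empty interior, it is uncountable, and if $X$ is moreover separable and uniformly convex, it is exactly the additivity of Lebesgue measure. The conical criterion has the same threshold for closed solution sets that affinely span $X$. In particular, its validity for $\aleph_1$ inequalities whose solution set is the positive cone of $l^2$ is independent of ZFC. Applications to conic programming and optimality conditions are given.

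**Key words:** Convex inequality system, epigraph hull property, basic constraint qualification, closure of a supremum, additivity of measure.

**AMS(MOS) Subject Classifications.** Primary, 90C34; 90C25. Secondary, 52A07; 03E17; 90C46.

## 1 Introduction

Let $\{g_i:i\in I\}$ be a nonempty family of proper convex functions on a Banach space $X$, and consider the system
$$g_i(x)\le 0\quad\text{for each } i\in I. \tag{1.1}$$
Write $S$ for its solution set and $G:=\sup_{i\in I}g_i$ for its sup-function, which is assumed proper. Much of the duality theory of (1.1) rests on the formulas
$$\operatorname{epi}G^*=\overline{\operatorname{co}\bigcup_{i\in I}\operatorname{epi}g_i^*}^{\,w^*} \tag{1.2}$$
and, for $S\neq\emptyset$,
$$\operatorname{epi}\sigma_S=\overline{\operatorname{cone}\bigcup_{i\in I}\operatorname{epi}g_i^*}^{\,w^*}. \tag{1.3}$$

Li, Ng and Pong [16] say that the family has the *convex* (resp. *conical*) *epigraph hull property* (EHP) if (1.2) (resp. (1.3)) holds with the closure omitted. These properties imply the Pshenichnyi–Levin–Valadier (PLV) property and the basic constraint qualification (BCQ), respectively, with no semicontinuity assumption; see also [12]. When every $g_i$ is lower semicontinuous, (1.2) and (1.3) are true, so each EHP can be verified by showing that the corresponding hull is weak\*-closed. By [16, Example 4.1], this closedness criterion can fail in general. The solution set in that example consists of the finitely supported nonnegative sequences in $l^2$.

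Later work on suprema avoids the difficulty by assuming the closure condition
$$\overline G=\sup_{i\in I}\overline{g_i}, \tag{1.4}$$
as in Hantoute, López and Zălinescu [15] and in [7, 8], or its analogue for solution sets [6]. Apart from lower semicontinuity, the sufficient conditions for (1.4) known to us require a point of continuity or a common relative interior point; see [15, Corollary 9]. They do not apply, even to two functions, if the common domain is the positive cone of $l^2$ or of $L^p[0,1]$.

Since the index set in [16] is arbitrary, one is led to the following question, which seems not to have been considered. *Given a proper lower semicontinuous convex function $G$, how many convex functions with supremum $G$ does it take to violate (1.2)?* Denote the least such cardinal by $\kappa(G)$, and put $\kappa(G)=\infty$ if there is none. For separable uniformly convex $X$ we prove that
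$$\kappa(G)=\begin{cases}2 & \text{if } \operatorname{aff}\operatorname{dom}G\ne X,\\ \operatorname{add}(\mathcal N)& \text{if } \operatorname{aff}\operatorname{dom}G= X \text{ and } \operatorname{int}\operatorname{dom}G=\emptyset,\\ \infty&\text{if } \operatorname{int}\operatorname{dom}G\neq\emptyset.\end{cases} \tag{1.5}$$
Here $\operatorname{add}(\mathcal N)$ is the least number of Lebesgue null subsets of $\mathbb R$ whose union is not null. The third case is known from [15], and the main point is the second.

In section 3 we express $\kappa(G)$, for an arbitrary Banach space, through the faces of $\operatorname{dom}G$. In particular, (1.2) and (1.4) hold for every countable family whose sup-function is bounded above on a closed convex set with affine hull $X$. Section 4 treats the conical EHP. In section 5 we prove (1.5), give sharp bounds for general separable spaces, and deduce the independence statement. Section 6 contains the applications.

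The set-theoretic tool is Bartoszyński's combinatorial description of $\operatorname{add}(\mathcal N)$ [1]. Our use of it is modelled on the known treatment of summable sequences and other directed orders [2, 13, 18]. Cardinal invariants have appeared in convexity before in a different problem, that of covering a set by convex subsets [14].

## 2 Notations and preliminary results

We follow the notation of [16, 19]. Throughout, $X$ is a real Banach space with closed unit ball $B$, and $\Gamma(X)$ is the class of proper lower semicontinuous convex functions on $X$. The indicator and support functions of a set $A$ are $\delta_A$ and $\sigma_A$. The lower semicontinuous hull of $g$ is $\overline g$, and $\overline g^{\,*}=g^*$. We write $\mathbb N=\{1,2,\dots\}$ and regard $\infty$ as larger than every cardinal.

The family $\{g_i:i\in I\}$ has the PLV property at $x$ if
$$\partial G(x)=\operatorname{co}\bigcup\{\partial g_i(x):g_i(x)=G(x)\}.$$
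It satisfies the BCQ at $x\in S$ if
$$N_S(x)=\operatorname{cone}\bigcup\{\partial g_i(x):g_i(x)=0\},$$
where $\operatorname{cone}\emptyset=\{0\}$. When no point is named, the property is required at every point.

**Proposition 2.1** ([16, Remark 4.1, Proposition 4.1, Theorem 4.1]). *Assume $S\ne\emptyset$ in the statements concerning $S$.*

(i) *The inclusions $\supseteq$ in (1.2) and (1.3) always hold.*

(ii) *If each $g_i$ belongs to $\Gamma(X)$, then (1.2) and (1.3) hold.*

(iii) *The convex EHP implies the PLV property, and the conical EHP implies the BCQ.*

A convex set $A$ is called *generating* if $\operatorname{aff}A=X$, or equivalently if $X=\bigcup_m m(A-A)$. The positive cone of any Banach lattice is an example. We shall often use the fact that a bounded closed convex set $A$ contains the sum of every *convex series* $\sum\alpha_nx_n$, where $x_n\in A$, $\alpha_n\ge0$ and $\sum\alpha_n=1$. The next lemma is the usual open mapping argument.

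**Lemma 2.1.** *Let $F\in\Gamma(X)$ have generating domain. Then $F$ is bounded above on a bounded closed convex set $A$ such that*
$$rB\subseteq A-A\quad\text{for some } r>0. \tag{2.1}$$
*In particular, every closed convex generating set contains such a set $A$, and so itself satisfies (2.1).*

*Proof.* Let $A_m:=\{x:\|x\|\le m,\ F(x)\le m\}$. Then $X=\bigcup_m m(A_m-A_m)$. By Baire's theorem, for some $A=A_m$ the symmetric convex set $\overline{A-A}$ contains a ball $2rB$. Given $x\in rB$, we can therefore choose successively $p_k,q_k\in A$ with
$$\Big\|x-\sum_{k\le n}2^{-k}(p_k-q_k)\Big\|\le 2^{-n}r\quad\text{for each } n.$$
Thus $x=\sum2^{-k}p_k-\sum 2^{-k}q_k\in A-A$. For the last assertion take $F$ to be an indicator function. $\square$

For points $u,a$ of a convex set $D$, write $u\preceq_D a$ if
$$a=\theta u+(1-\theta)b\quad\text{for some }\theta\in(0,1)\text{ and } b\in D. \tag{2.2}$$
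This means that $u$ belongs to the smallest face of $D$ containing $a$ (cf. [9, Corollary 2.6]). The relation is reflexive and transitive, and it persists when $D$ is enlarged. By transitivity,
$$u\preceq_D a\ \Longrightarrow\ u\preceq_D ta+(1-t)y\quad\text{for } y\in D,\ t\in(0,1]. \tag{2.3}$$
For two convex series in a bounded closed convex set $A$ we have
$$\alpha_n\le M\beta_n\text{ for all } n\ \Longrightarrow\ \sum\alpha_nx_n\preceq_A\sum\beta_nx_n. \tag{2.4}$$
Indeed, take $\theta\in(0,1)$ with $\theta M\le1$ and $b=(1-\theta)^{-1}\sum(\beta_n-\theta\alpha_n)x_n$.

**Definition 2.1.** The *additivity* $\operatorname{add}(D)$ of a nonempty convex set $D$ is the least cardinality of a subset of $D$ having no $\preceq_D$-upper bound in $D$. If there is no such subset, $\operatorname{add}(D):=\infty$.

**Lemma 2.2.** *If a convex set $D$ contains a bounded closed convex generating set $A$, then $\operatorname{add}(D)\ge\operatorname{add}(A)>\aleph_0$.*

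*Proof.* Fix $e\in A$. For $u\in D$, write $u-e=t(p-q)$ with $t>0$ and $p,q\in A$. Then
$$u\preceq_D\frac{u+tq}{1+t}=\frac{e+tp}{1+t}\in A,$$
which gives the first inequality. By (2.4), any sequence $(u_n)$ in $A$ has the upper bound $\sum2^{-n}u_n$. $\square$

Finally we recall some set theory; see [2, 4]. The *bounding number* $\mathfrak b$ is the least cardinality of a set $\mathcal F\subseteq\mathbb N^{\mathbb N}$ whose members are not all eventually dominated by a single function. Given $h\in\mathbb N^{\mathbb N}$, call $\mathcal F$ *$h$-localized* if there are sets $L_k\subseteq\mathbb N$ with $|L_k|\le h(k)$ such that each $f\in\mathcal F$ satisfies $f(k)\in L_k$ for all but finitely many $k$.

**Proposition 2.2** (Bartoszyński [1]; see [4, section 5]). *If $h(k)\to\infty$, then $\operatorname{add}(\mathcal N)$ is the least cardinality of a subset of $\mathbb N^{\mathbb N}$ that is not $h$-localized.*

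One has $\aleph_1\le\operatorname{add}(\mathcal N)\le\mathfrak b\le2^{\aleph_0}$. If ZFC is consistent, it remains so on adding any one of the statements $\operatorname{add}(\mathcal N)=\aleph_1$, $\operatorname{add}(\mathcal N)>\aleph_1$ and $\operatorname{add}(\mathcal N)<\mathfrak b$.

## 3 The Convex Epigraph Hull Property

In finite dimensions, $\overline g(x)$ is the limit of $g$ along any segment reaching $x$ from the relative interior of $\operatorname{dom}g$ [17, Theorem 7.5]. The following lemma provides a substitute for relative interior points. The substitute depends on $g$ and $x$, and this is why the size of $I$ will matter.

**Lemma 3.1.** *Let $g$ be a proper convex function bounded above on a bounded closed convex generating set $A$. Then $\overline g$ is proper. Moreover, for each $x\in\operatorname{dom}\overline g$ there is $u\in A$ such that*
$$g((1-s)x+sa)\le(1-s)\overline g(x)+s\,g(a) \tag{3.1}$$
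*whenever $s\in(0,1]$, $a\in\operatorname{dom}g$ and $u\preceq_{\operatorname{dom}g}a$.*

*Proof.* Let $M:=\sup_Ag$ and let $r$ be as in (2.1). Fix $x$ and a real number $\alpha>\overline g(x)$. Choose $x_k$ with $\|x_k-x\|\le4^{-k}r$ and $g(x_k)\le\alpha$. Write
$$x_k-x=4^{-k}(p_k-q_k),\qquad p_k,q_k\in A,$$
and put $u_\alpha:=\sum2^{-k}p_k\in A$.

Suppose that $a=\theta u_\alpha+(1-\theta)b$ with $\theta\in(0,1)$ and $b\in\operatorname{dom}g$. Since $u_\alpha\in2^{-k}p_k+(1-2^{-k})A$, we can write
$$a=\theta2^{-k}p_k+(1-\theta2^{-k})b_k,\qquad g(b_k)\le M':=\max\{M,g(b)\}.$$
With $t_k:=2^{-k}/\theta$ it follows that
$$x+t_ka=x_k+4^{-k}q_k+(t_k-4^{-k})b_k.$$
Hence $z_k:=(x+t_ka)/(1+t_k)$ satisfies
$$g(z_k)\le\frac{\alpha+t_kM'}{1+t_k}\longrightarrow\alpha.$$
The points $z_k$ lie on $[x,a]$ and tend to $x$. For $s\in(0,1]$ and large $k$ we thus have $(1-s)x+sa=(1-s_k)z_k+s_ka$, where $s_k\in(0,1]$ and $s_k\to s$. Convexity gives
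$$g((1-s)x+sa)\le(1-s)\alpha+s\,g(a). \tag{3.2}$$

Now take real numbers $\alpha_n>\overline g(x)$ decreasing to $\overline g(x)$, and let $u:=\sum2^{-n}u_{\alpha_n}$. By (2.4), if $u\preceq_{\operatorname{dom}g}a$ then (3.2) holds for every $\alpha=\alpha_n$. Since $g$ is proper, the choice $a=u$, $s=1/2$ shows that $\overline g(x)>-\infty$. Letting $n\to\infty$ gives (3.1). $\square$

**Theorem 3.1.** *Suppose that $G$ is bounded above on some closed convex generating set and that $|I|<\operatorname{add}(\operatorname{dom}G)$. (The latter is automatic if $I$ is countable.) Then each $\overline{g_i}$ is proper, and (1.2) and (1.4) hold. Consequently, the family has the convex EHP if and only if $\operatorname{co}\bigcup_{i\in I}\operatorname{epi}g_i^*$ is $w^*$-closed.*

*Proof.* By Lemma 2.1, $G$ is bounded above on a bounded closed convex generating set $A$. The parenthetical assertion follows from Lemma 2.2. Since $g_i\le G$, Lemma 3.1 applies to each $g_i$, so $\overline{g_i}\in\Gamma(X)$.

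Let $x$ satisfy $\beta:=\sup_i\overline{g_i}(x)<\infty$. For each $i$, let $u_i\in A$ be given by Lemma 3.1 for $g_i$ and $x$. The set $\{u_i:i\in I\}$ has an upper bound $a$ in $\operatorname{dom}G$. As $\operatorname{dom}G\subseteq\operatorname{dom}g_i$, inequality (3.1) holds for every $g_i$ with this same $a$. Taking suprema,
$$G((1-s)x+sa)\le(1-s)\beta+s\,G(a)\quad\text{for each } s\in(0,1].$$
Letting $s\downarrow0$ gives $\overline G(x)\le\beta$. The reverse inequality in (1.4) is trivial. Formula (1.2) now follows from Proposition 2.1(ii) applied to $\{\overline{g_i}:i\in I\}$. $\square$

We next construct families for which the closedness criterion fails.

**Proposition 3.1.** *Let $G\in\Gamma(X)$ and $D:=\operatorname{dom}G$. Suppose that either*

(a) *$|I|=\operatorname{add}(D)<\infty$, or*

(b) *$|I|=2$ and $D$ is not generating.*

*Then there is a family $\{g_i:i\in I\}$ of proper convex functions with sup-function $G$ such that $\operatorname{co}\bigcup_{i\in I}\operatorname{epi}g_i^*$ is $w^*$-closed, (1.2) fails, and the PLV property fails at every point of $\operatorname{dom}\partial G$.*

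*Proof.* It suffices to find a family with sup-function $G$ and $w^*$-closed hull such that
$$\overline{g_i}\le G-1\quad\text{for each } i\in I. \tag{3.3}$$
Indeed, the hull then lies in $\operatorname{epi}(G^*+1)$, which is a proper subset of $\operatorname{epi}G^*$. Also, if $g_i(x)=G(x)<\infty$, then $g_i$ is not lower semicontinuous at $x$, so $\partial g_i(x)=\emptyset$.

(a) Choose $\{u_i:i\in I\}\subseteq D$ without an upper bound, and put
$$U_i:=\{x\in D:u_i\preceq_Dx\},\qquad g_i:=\begin{cases}G-1&\text{on } U_i,\\ G&\text{elsewhere.}\end{cases}$$
To check convexity, let $z=tx+(1-t)y$ with $x,y\in D$ and $t\in(0,1)$. If $z\in U_i$, the required inequality follows from $g_i\ge G-1$. If $z\notin U_i$, then $x,y\notin U_i$ by (2.3), and the inequality is that for $G$.

Since $\bigcap_iU_i=\emptyset$, the sup-function is $G$. For $x\in D$ and $s\in(0,1]$, (2.3) gives
$$g_i((1-s)x+su_i)\le(1-s)G(x)+sG(u_i)-1.$$
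Hence $\overline{g_i}=G-1$, and the hull is the $w^*$-closed set $\operatorname{epi}(G^*+1)$.

(b) Take $x_0\in D$ and a nonzero linear functional $\ell$, possibly discontinuous, that vanishes on $D-x_0$. Take a continuous affine function $\psi=x^*+c\le G-1$, where $x^*\in X^*$ and $c\in\mathbb R$. Put
$$H_\pm:=\{x:\pm\ell(x-x_0)>0\},\qquad g_\pm:=\begin{cases}\psi&\text{on } H_\pm,\\ G&\text{elsewhere.}\end{cases}$$
An open segment with one end in $H_\pm$ and the other in $H_\pm\cup D$ lies in $H_\pm$. Together with $g_\pm\ge\psi$, this shows that $g_\pm$ is convex.

Clearly $\max\{g_+,g_-\}=G$. Since $D\subseteq\overline{H_\pm}$, we have $\overline{g_\pm}=\psi+\delta_{\overline{H_\pm}}$, and (3.3) follows. Each $\overline{H_\pm}$ is a closed half-space or the whole space. The hull therefore equals
$$(x^*,-c)+\operatorname{epi}\sigma_{H_+}+\operatorname{epi}\sigma_{H_-},$$
which is a translate of a finitely generated cone and so is $w^*$-closed. $\square$

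**Theorem 3.2.** *Let $G\in\Gamma(X)$.*

(i) *If $\operatorname{dom}G$ is not generating, then $\kappa(G)=2$.*

(ii) *If $\operatorname{dom}G$ is generating, then $\kappa(G)=\operatorname{add}(\operatorname{dom}G)>\aleph_0$. This value is $\infty$ if and only if $\operatorname{int}\operatorname{dom}G\ne\emptyset$.*

*In both cases, $\kappa(G)$ is also the least size of a family with sup-function $G$ for which $\operatorname{co}\bigcup_i\operatorname{epi}g_i^*$ is $w^*$-closed and the convex EHP fails. The same is true with the PLV property in place of the convex EHP.*

*Proof.* Formula (1.2) is trivial for one function, so (i) follows from Proposition 3.1(b). The first assertion of (ii) follows from Lemmas 2.1 and 2.2, Theorem 3.1 and Proposition 3.1(a).

An interior point of $D:=\operatorname{dom}G$ is an upper bound of $D$. Conversely, suppose that $D$ is generating and has an upper bound $a$. By (2.2), $\operatorname{cone}(D-a)$ is a subspace, and hence equals $X$. Therefore $X=\bigcup_m m(\{G\le m\}-a)$, and Baire's theorem gives $\operatorname{int}D\ne\emptyset$.

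The last two assertions follow from Propositions 2.1(iii) and 3.1, since $\operatorname{dom}\partial G\neq\emptyset$ by the Brøndsted–Rockafellar theorem. $\square$

**Remark 3.1.** In Theorem 3.1 it is enough that some subfamily of cardinality less than $\operatorname{add}(\operatorname{dom}G)$ has sup-function $G$. This is the case if $I$ is a separable topological space and $i\mapsto g_i(x)$ is lower semicontinuous for each $x$. The following example shows that upper semicontinuity on a compact metrizable index set does not suffice.

**Example 3.1.** Partition $\mathbb N$ into sets $J_k$ with $|J_k|=16^k$, and let $I:=\prod_kJ_k$. On $X=l^2$ define
$$g_i(x):=-\min\Big\{1,\sum_k2^kx_{i(k)}\Big\}\quad\text{for } x\in l^2_+,$$
and $g_i:=+\infty$ elsewhere. Each $g_i$ is convex, and $i\mapsto g_i(x)$ is upper semicontinuous. On $l^2_+$,
$$G(x)=-\min\Big\{1,\sum_k2^k\min_{j\in J_k}x_j\Big\}.$$
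Since $\min_{j\in J_k}x_j\le4^{-k}\|x\|$, the restriction of $G$ to $l^2_+$ is continuous, and $G(0)=0$. However, $g_i(x+2^{-k}e_{i(k)})=-1$ for all $x\in l^2_+$ and all $k$, where $e_j$ is the $j$th unit vector. Hence $\overline{g_i}=\delta_{l^2_+}-1\neq G$ for every $i$, and both (1.2) and (1.4) fail.

## 4 The Conical Epigraph Hull Property

For (1.3), the solution set takes over the role of $\operatorname{dom}G$.

**Theorem 4.1.** *Suppose that $S$ contains a closed convex generating set and that $|I|<\operatorname{add}(S)$. (The latter is automatic if $I$ is countable.) Then*
$$\overline S=\{x:\overline{g_i}(x)\le0\text{ for each } i\in I\} \tag{4.1}$$
*and (1.3) holds. Consequently, the family has the conical EHP if and only if $\operatorname{cone}\bigcup_{i\in I}\operatorname{epi}g_i^*$ is $w^*$-closed, and in that case it satisfies the BCQ.*

*Proof.* Let $A\subseteq S$ be a bounded closed convex generating set. Lemma 2.2 gives $\operatorname{add}(S)>\aleph_0$. Each $g_i$ is nonpositive on $A$, so $\overline{g_i}\in\Gamma(X)$ by Lemma 3.1.

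Let $x$ belong to the right-hand side of (4.1). Choose $u_i\in A$ for $g_i$ and $x$ by Lemma 3.1, and let $a$ be an upper bound of $\{u_i:i\in I\}$ in $S$. By (3.1), $(1-s)x+sa\in S$ for each $s\in(0,1]$, so $x\in\overline S$. The other inclusion is trivial. The remaining assertions follow from Proposition 2.1(ii), applied to $\{\overline{g_i}:i\in I\}$, and Proposition 2.1(iii). $\square$

If $S$ is closed and has interior points, then $\operatorname{add}(S)=\infty$. For every other closed generating $S$ the bound on $|I|$ is exact.

**Theorem 4.2.** *Let $S$ be a closed convex generating set with empty interior, and let $|I|=\operatorname{add}(S)$. Take $x_0\notin S$ and put $Q:=\operatorname{co}(S\cup\{x_0\})$. Then there are convex functions $g_i\geq0$, $i\in I$, with common domain $Q$ and solution set $S$, any finitely many of which vanish together on a dense subset of $Q$. For this family*
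$$\operatorname{cone}\bigcup_{i\in I}\operatorname{epi}g_i^*=\operatorname{epi}\sigma_Q$$
*is $w^*$-closed, but (1.3) and the BCQ fail.*

*Proof.* Theorem 3.2, applied to $\delta_S$, shows that $\operatorname{add}(S)<\infty$. Choose $\{u_i:i\in I\}\subseteq S$ without an upper bound in $S$, and put
$$V_i:=\{(1-s)x_0+sa:\ s\in(0,1],\ a\in S,\ u_i\preceq_Sa\}.$$
By (2.3),
$$tv+(1-t)y\in V_i\quad\text{for } v\in V_i,\ y\in Q,\ t\in(0,1]. \tag{4.2}$$

We claim that $\bigcap_iV_i=\emptyset$. Otherwise some $x$ can be written, for every $i$, as $x_0+s_i(a_i-x_0)$ with $s_i>0$ and $u_i\preceq_Sa_i$. Then $x\ne x_0$, and all the $a_i$ lie in the intersection of $S$ with the ray from $x_0$ through $x$. This intersection is an interval, possibly a single point. Any point of its relative interior is an upper bound of all the $a_i$, hence of all the $u_i$, a contradiction.

Define
$$g_i(x):=\begin{cases}0&\text{if } x\in V_i,\\ d(x,S)&\text{if } x\in Q\setminus V_i,\\ +\infty&\text{if } x\notin Q.\end{cases}$$
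Convexity follows from (4.2), as in the proof of Proposition 3.1(a). By the claim, the sup-function is $d(\cdot,S)+\delta_Q$, so the solution set is $S$.

For finite nonempty $J\subseteq I$, the set $\bigcap_{i\in J}V_i$ contains the mean of the points $u_i$, $i\in J$. By (4.2) it is dense in $Q$. In particular $g_i^*=\sigma_Q$ for every $i$. Since $\sigma_Q\neq\sigma_S$, formula (1.3) fails.

Finally, a closed convex set in a Banach space is the intersection of its supporting closed half-spaces [3]. So there are $x\in S$ and $x^*\in N_S(x)$ with $\langle x^*,x_0-x\rangle>0$. Then $x^*\notin N_Q(x)$, whereas $\partial g_i(x)\subseteq N_Q(x)$ for every $i$. Hence the BCQ fails at $x$. $\square$

**Corollary 4.1.** *Let $S$ be a closed convex generating set with empty interior. Then $\operatorname{add}(S)$ is the least size of a family of convex sets $C_i$ with $\bigcap_iC_i=S\neq\bigcap_i\overline{C_i}$.*

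*Proof.* Apply (4.1) to indicator functions, and take $C_i=\{g_i\le0\}$ in Theorem 4.2. $\square$

## 5 The Critical Cardinal in Separable Spaces

It remains to compute the additivity. We begin with the lower bound.

**Theorem 5.1.** *Let $X$ be separable, and let $D$ be a convex set containing a closed convex generating set. Then $\operatorname{add}(D)\ge\operatorname{add}(\mathcal N)$.*

*Proof.* By Lemmas 2.1 and 2.2, it suffices to treat a bounded closed convex set $A$ satisfying (2.1). Let $(d_j)$ be dense in $A$. For $n\in\mathbb N$ and $\nu=(j,l)\in\mathbb N^2$, fix $p_{n,\nu},q_{n,\nu}\in A$ so that
$$d_l-d_j=4^{-n}(p_{n,\nu}-q_{n,\nu})\quad\text{whenever }\|d_l-d_j\|\le4^{-n}r.$$
For the other pairs, choose these points arbitrarily in $A$.

Let $U\subseteq A$ with $|U|<\operatorname{add}(\mathcal N)$. For $u\in U$, choose indices $j_n=j_n(u)$ with $\|u-d_{j_n}\|\le4^{-n}r/2$, and put $f_u(n):=(j_n,j_{n+1})$. Identify $\mathbb N^2$ with $\mathbb N$. By Proposition 2.2 there are sets $L_n\subseteq\mathbb N^2$ with $|L_n|\le2^n$ such that each $f_u$ eventually satisfies $f_u(n)\in L_n$. Put $c:=1+\sum_n4^{-n}|L_n|\le2$ and
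$$a:=\frac1c\Big(\sum_j2^{-j}d_j+\sum_n4^{-n}\sum_{\nu\in L_n}p_{n,\nu}\Big)\in A.$$

Fix $u\in U$, and take $N$ with $f_u(n)\in L_n$ for all $n\ge N$. Write $p_n,q_n$ for $p_{n,f_u(n)},q_{n,f_u(n)}$. Telescoping gives
$$u=d_{j_N}+\sum_{n\ge N}4^{-n}(p_n-q_n).$$
With $\tau:=\sum_{n\ge N}4^{-n}$ we may therefore define
$$w:=\frac{u+\sum_{n\ge N}4^{-n}q_n}{1+\tau}=\frac{d_{j_N}+\sum_{n\ge N}4^{-n}p_n}{1+\tau}.$$
The first expression shows that $u\preceq_Aw$. In the second, each coefficient is at most $2^{j_N}c$ times the corresponding coefficient of $a$, so $w\preceq_Aa$ by (2.4). Thus $a$ is an upper bound of $U$. $\square$

**Theorem 5.2.** *Let $X$ be separable, and let $G\in\Gamma(X)$ have a generating domain with empty interior. Then*
$$\operatorname{add}(\mathcal N)\le\operatorname{add}(\operatorname{dom}G)\le\mathfrak b.$$
*If $X$ has an equivalent uniformly convex norm, then $\operatorname{add}(\operatorname{dom}G)=\operatorname{add}(\mathcal N)$.*

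*Proof.* The lower bound follows from Lemma 2.1 and Theorem 5.1.

*Step 1: passage to the epigraph.* The set $E:=\operatorname{epi}G$ is closed, convex and generating in $Y:=X\times\mathbb R$, and has empty interior. Let $(u,\rho)\in E$ and $u\preceq_{\operatorname{dom}G}a$. By (2.2) and convexity, $G(a+t(a-u))\le G(a)+O(t)$ as $t\downarrow0$. Hence, with $\hat a:=(a,G(a)+1)$, the point $\hat a+t(\hat a-(u,\rho))$ lies in $E$ for small $t>0$. This says that $(u,\rho)\preceq_E\hat a$. Consequently $\operatorname{add}(\operatorname{dom}G)\le\operatorname{add}(E)$, and it suffices to bound $\operatorname{add}(E)$.

*Step 2: a sequence of affine functions.* Take a bounded closed convex set $A\subseteq E$ satisfying (2.1) in $Y$. Let $(d_j)$ be dense in $A$, and put $e:=\sum2^{-j}d_j$. There are points outside $E$ within distance $1/n$ of $e$. Separating such a point from $E$, we obtain a continuous affine function $\varphi_n$, with linear part $\ell_n$, such that
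$$\|\ell_n\|=1,\qquad\varphi_n\ge0\text{ on } E,\qquad\varphi_n(e)\le1/n.$$
Then $0\le\varphi_n(d_j)\le2^j/n$. As the $\varphi_n$ are $1$-Lipschitz, they tend to $0$ pointwise on $A$, and hence on $\operatorname{aff}A=Y$. By (2.1) there are $p_n,q_n\in A$ with $\langle\ell_n,p_n-q_n\rangle\ge r/2$, so that $\varphi_n(p_n)\ge r/2$.

*Step 3: the bound $\mathfrak b$.* For $f\in\mathbb N^{\mathbb N}$ and $a\in E$, define
$$u_f:=\sum_k2^{-k}p_{f(k)}\in A,\qquad L_k(a):=\{n:\varphi_n(a)\ge4^{-k}\}.$$
Each $L_k(a)$ is finite by Step 2. If $u_f\preceq_Ea$, with $\theta$ as in (2.2), then
$$\varphi_{f(k)}(a)\ge\theta\,\varphi_{f(k)}(u_f)\ge\theta\,2^{-k}r/2.$$
Therefore
$$u_f\preceq_Ea\ \Longrightarrow\ f(k)\in L_k(a)\text{ for all but finitely many } k. \tag{5.1}$$
So if $\{u_f:f\in\mathcal F\}$ has an upper bound in $E$, a single function eventually dominates every member of $\mathcal F$. This proves $\operatorname{add}(E)\le\mathfrak b$.

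*Step 4: the uniformly convex case.* Renorming does not affect $\operatorname{add}(E)$, so we may assume from the start that $Y$ is uniformly convex. Then $Y$ is reflexive and $Y^*$ is uniformly smooth. For $y^*\ne0$, let $j(y^*)\in Y$ be the unit vector at which $y^*$ attains its norm. By uniform smoothness, for each $\eta>0$ there is $R(\eta)>0$ such that
$$\|y^*+\ell\|\le\|y^*\|+\langle\ell,j(y^*)\rangle+\eta\quad\text{if }\|y^*\|\ge R(\eta),\ \|\ell\|\le1. \tag{5.2}$$

For finite $P\subseteq\mathbb N$ write $\ell_P:=\sum_{n\in P}\ell_n$. We have $\varphi_n(0)\to0$ and $\ell_n\to0$ pointwise. Passing to a subsequence before Step 3, we may thus assume that
$$|\varphi_n(0)|\le2^{-n},\qquad|\langle\ell_n,j(\ell_P)\rangle|\le2^{-n}$$
for all $n$ and all $P\subseteq\{1,\dots,n-1\}$ with $\ell_P\ne0$. It follows that
$$\|\ell_P\|\le R(\eta)+2+\eta|P|\quad\text{for all finite } P\text{ and all }\eta>0. \tag{5.3}$$
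To see this, add the terms of $\ell_P$ in increasing order of index, starting from the empty sum, and consider the last partial sum of norm less than $R(\eta)$. The next term, if there is one, increases the norm by at most $1$. By (5.2), each later term $\ell_n$ increases it by at most $2^{-n}+\eta$.

Let $a\in E$ and $k\ge\|a\|$. Apply (5.3) with $P=L_k(a)$ and $\eta=\eta_k:=4^{-k}/(2k)$. We get
$$4^{-k}|P|\le\sum_{n\in P}\varphi_n(a)\le1+k\|\ell_P\|\le1+k(R(\eta_k)+2)+\tfrac12\,4^{-k}|P|.$$
Hence
$$|L_k(a)|\le h(k):=\big\lceil2\cdot4^k\big(1+k(R(\eta_k)+2)\big)\big\rceil\quad\text{for } k\ge\|a\|.$$
The function $h$ tends to infinity and does not depend on $a$. By (5.1), if $\{u_f:f\in\mathcal F\}$ has an upper bound in $E$, then $\mathcal F$ is $h$-localized. Proposition 2.2 now gives $\operatorname{add}(E)\le\operatorname{add}(\mathcal N)$. $\square$

Theorems 3.2 and 5.2 together give the result announced in the introduction.

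**Corollary 5.1.** *If $X$ is separable and has an equivalent uniformly convex norm, then (1.5) holds for every $G\in\Gamma(X)$.*

The next example shows that neither assumption on $X$ can be removed in ZFC. We do not know whether uniform convexity can be weakened to reflexivity.

**Example 5.1.** (a) *The positive cone $P$ of $c_0$ has $\operatorname{add}(P)=\mathfrak b$.* The upper bound comes from Theorem 5.2. For the lower bound, let $U\subseteq P$ with $|U|<\mathfrak b$. For $u\in U$, let $f_u(k)$ be the least $N$ such that $u_n\le2^{-k}$ for all $n\ge N$. Take a strictly increasing $f$ that eventually dominates each $f_u$. Put $a_n:=1$ for $n<f(1)$, and $a_n:=2^{-k}$ for $f(k)\le n<f(k+1)$.

Then $a\in P$ has positive coordinates, and each $u\in U$ satisfies $u_n\le a_n$ for large $n$. Hence $a-\theta u\in P$ for some $\theta\in(0,1)$, which means that $u\preceq_Pa$.

(b) *The positive cone of the nonseparable Hilbert space $l^2(\omega_1)$ has additivity $\aleph_1$.* Every vector has countable support, so the unit vectors have no upper bound. Lemma 2.2 gives the reverse inequality.

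**Corollary 5.2.** *For a cardinal $\mathfrak m\ge1$, the following statements are equivalent:*

(i) *Every union of $\mathfrak m$ Lebesgue null subsets of $\mathbb R$ is null.*

(ii) *Every family of $\mathfrak m$ proper convex functions on $l^2$ with solution set $l^2_+$ satisfies (1.3).*

(iii) *Every such family for which $\operatorname{cone}\bigcup_i\operatorname{epi}g_i^*$ is $w^*$-closed satisfies the BCQ.*

*They are true for $\mathfrak m\le\aleph_0$ and false for $\mathfrak m\ge2^{\aleph_0}$. If ZFC is consistent, then for $\mathfrak m=\aleph_1$ they can be neither proved nor refuted in ZFC.*

*Proof.* Statement (i) says that $\mathfrak m<\operatorname{add}(\mathcal N)$. Theorem 5.2, applied to $\delta_{l^2_+}$, gives $\operatorname{add}(l^2_+)=\operatorname{add}(\mathcal N)$. Thus (i) implies (ii) by Theorem 4.1, and (ii) implies (iii) by Proposition 2.1(iii). If (i) fails, the family of Theorem 4.2, with repetitions if necessary, violates (iii). The last assertions follow from the facts recalled after Proposition 2.2. $\square$

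## 6 Applications to Conic Programming and Optimality Conditions

Here $X$ is again an arbitrary Banach space. Let $Z$ be a locally convex Hausdorff space, $K\subseteq Z$ a closed convex cone with positive polar $K^\oplus$, $C\subseteq X$ a convex set, and $g:X\to Z\cup\{\infty\}$ a $K$-convex map. For $\lambda\in K^\oplus$, the function $\lambda g$ equals $\langle\lambda,g(\cdot)\rangle$ on $\operatorname{dom}g$ and $+\infty$ elsewhere. The set
$$W:=\operatorname{epi}\sigma_C+\bigcup_{\lambda\in K^\oplus}\operatorname{epi}(\lambda g)^*$$
is a convex cone. The closed cone constraint qualification (CCCQ) of [16, Definition 6.1] states that $W=\operatorname{epi}\sigma_S$, where $S=C\cap g^{-1}(-K)$.

In [16, Remark 6.1], the CCCQ is identified with the $w^*$-closedness of $W$ under semicontinuity assumptions on $g$. For the feasible sets considered here, these assumptions can be dropped, although $K^\oplus$ is usually uncountable.

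**Theorem 6.1.** *Suppose that $S=C\cap g^{-1}(-K)$ contains a closed convex generating set, and that $Z$ has a base of neighborhoods of zero of cardinality less than $\operatorname{add}(S)$. (The latter holds if $Z$ is metrizable.) Then $\operatorname{epi}\sigma_S=\overline W^{\,w^*}$. In particular, the CCCQ holds if and only if $W$ is $w^*$-closed.*

*Proof.* For each $V$ in the given base, let
$$T_V:=\{\lambda\in K^\oplus:|\langle\lambda,z\rangle|\le1\text{ for all } z\in V\},\qquad G_V:=\sup_{\lambda\in T_V}\lambda g.$$
The sets $T_V$ are convex and $w^*$-compact, and their union is $K^\oplus$. Hence $\delta_C$ and the functions $G_V$ form a family of fewer than $\operatorname{add}(S)$ proper convex functions with solution set $S$.

Fix $x^*\in X^*$. The function $\langle x^*,x\rangle-\langle\lambda,g(x)\rangle$ is concave in $x\in\operatorname{dom}g$, and is affine and continuous in $\lambda$ on the compact convex set $T_V$. Fan's minimax theorem [11], which requires no topology in the variable $x$, gives
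$$G_V^*(x^*)=\min_{\lambda\in T_V}(\lambda g)^*(x^*).$$
Thus $\operatorname{epi}G_V^*=\bigcup_{\lambda\in T_V}\operatorname{epi}(\lambda g)^*$, and the conical hull associated with our family is $W$. Theorem 4.1 completes the proof. $\square$

**Remark 6.1.** The bound on the base is exact whenever $S$ is closed and generating with empty interior. Take the family of Theorem 4.2, and let $Z=\mathbb R^I$, $K=\mathbb R^I_+$, $C=X$ and $g=(g_i)_{i\in I}$ with $\operatorname{dom}g=Q$. Then $Z$ has a base of neighborhoods of zero of cardinality $\operatorname{add}(S)$. Every $\lambda\in K^\oplus$ has finite support, so $(\lambda g)^*=\sigma_Q$. Hence $W=\operatorname{epi}\sigma_Q$ is $w^*$-closed, and yet the CCCQ fails.

We return to the system (1.1) and consider minimizing a convex function over its solution set. For lower semicontinuous data, conclusions of the following type are known; see [10].

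**Theorem 6.2.** *Let $f$ be a proper convex function that is bounded above on a closed convex generating subset of $S$, and let $|I|<\operatorname{add}(S)$. Then*
$$\operatorname{epi}(f+\delta_S)^*=\overline{\operatorname{epi}f^*+\operatorname{cone}\bigcup_{i\in I}\operatorname{epi}g_i^*}^{\,w^*}. \tag{6.1}$$
*If the set under the closure is $w^*$-closed, then $\bar x\in S$ minimizes $f$ on $S$ if and only if there are a finite set $J\subseteq\{i:g_i(\bar x)=0\}$ and $\lambda_i\ge0$, $i\in J$, such that*
$$0\in\partial f(\bar x)+\sum_{i\in J}\lambda_i\partial g_i(\bar x). \tag{6.2}$$

*Proof.* Let $A\subseteq S$ be a bounded closed convex generating set on which $f$ is bounded above. By Lemma 3.1, $\overline f\in\Gamma(X)$.

Given $x\in\overline S\cap\operatorname{dom}\overline f$, let $u,u'\in A$ be the points that Lemma 3.1 provides for $f$ and for $\delta_S$. Applying (3.1) to both functions with $a=(u+u')/2$, we obtain
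$$(f+\delta_S)((1-s)x+sa)\le(1-s)\overline f(x)+sf(a)\quad\text{for each } s\in(0,1].$$
It follows that $\overline{f+\delta_S}=\overline f+\delta_{\overline S}$. For $f_1,f_2\in\Gamma(X)$ with intersecting domains, $\operatorname{epi}(f_1+f_2)^*$ is the $w^*$-closure of $\operatorname{epi}f_1^*+\operatorname{epi}f_2^*$ (see [5]). Combining this with Theorem 4.1 gives (6.1).

Now assume that the closure is superfluous, and let $\bar x$ be a minimizer. Then $(0,-f(\bar x))\in\operatorname{epi}(f+\delta_S)^*$. So there are $x^*\in X^*$, a finite set $J\subseteq I$, and $x_i^*\in X^*$, $\lambda_i>0$ for $i\in J$, such that $x^*+\sum_{i\in J}\lambda_ix_i^*=0$ and
$$-f(\bar x)\ge f^*(x^*)+\sum_{i\in J}\lambda_ig_i^*(x_i^*).$$
By Young's inequality, the right-hand side is at least
$$-f(\bar x)-\sum_{i\in J}\lambda_ig_i(\bar x)\ge-f(\bar x).$$
Equality must therefore hold throughout. This gives $x^*\in\partial f(\bar x)$, and $g_i(\bar x)=0$, $x_i^*\in\partial g_i(\bar x)$ for each $i\in J$, which proves (6.2). The converse follows directly from the subgradient inequalities. $\square$
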